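# Threshold Group Testing on Inhibitor Model with Nearly Linear Decoding Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In threshold group testing on the $k$-inhibitor model, a population of $n$ items contains between $u$ and $d$ positives and at most $h$ inhibitors. A pool is positive if it has at least $u$ positives and fewer than $k$ inhibitors, negative if it has at most $l$ positives or at least $k$ inhibitors, and arbitrary otherwise. Let $l,u,k$ be constants, let $g=u-l-1$, and allow $e$ erroneous outcomes. We prove that there is a nonadaptive design with
$$O\big(d^{g+2}\log(2n/d)+h^{u+1}\log(2n/h)+e(d^{g+1}+h^u)\big)$$
tests from which the positives can always be found, up to $g$ false positives and $g$ false negatives. Given random access to tables describing the design, a deterministic decoder runs in time at most a polylogarithmic factor in $n$ above this bound. The previous algorithm, for constant $e$, uses $O((d+h)^{u+1}\log(n/(d+h)))$ tests, and its decoding bound is larger than this by the factor $\min(n^d,n^{h+u-k+1})$. When $n\ge(d+h)^2$ and $\max(d,h)$ exceeds a constant, our number of tests is optimal up to a factor $O(\log(d+h))$. If in addition $e\ge(d+h)\log n$, it is optimal up to a constant factor.

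**Key words:** group testing, inhibitor, list recovery, nonadaptive algorithm, threshold group testing.

## 1. INTRODUCTION

Group testing goes back to Dorfman (1943). One seeks a small set $D$ of positive items in a population $\mathcal N$ by testing subsets, called pools. In the classical model a test reveals whether the pool meets $D$. A nonadaptive algorithm, or pooling design, fixes all pools in advance. Its two main costs are the number of tests and the time needed to decode their outcomes.

Damaschke (2006) introduced two thresholds $l<u$. A pool with at least $u$ positives is positive, a pool with at most $l$ positives is negative, and any other pool may give either outcome. The gap $g=u-l-1$ limits the attainable accuracy. The goal is therefore a *$g$-approximate* set, that is, a set $P$ with $|P\setminus D|\le g$ and $|D\setminus P|\le g$.

Inhibitors are items that suppress positive outcomes (Farach et al., 1997). In the $k$-inhibitor model of De Bonis and Vaccaro (2003), any $k$ of them make a pool negative. He et al. (2012) combined this model with thresholds. For the combined model, with at most $d$ positives, at most $h$ inhibitors and a constant number of errors, Chang, Fu, and Shih (2013, Theorem 9) find a $g$-approximate set with $O((d+h)^{u+1}\log(n/(d+h)))$ tests. Their decoding time is
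$$O\big(\min(n^d,n^{h+u-k+1})\,(d+h)^{u+1}\log(n/(d+h))\big).$$
We know of no later improvement for the full model.

More is known in special cases. Without inhibitors, Cheraghchi (2013) reduced the $O(d^{u+1}\log(n/d))$ tests of Chen and Fu (2009) to $O(d^{g+2}\log d\,\log(n/d))$ and proved a nearly matching lower bound, but gave no fast decoder. For $g>0$, the decoders of Chen and Fu (2009) and Bui et al. (2021) examine all $\binom nu$ subsets of size $u$.

Decoding in time polynomial in $d$ and $\log n$ is known when there is neither a gap nor an inhibitor (Bui et al., 2019a, 2024). The later of these designs has $O(d^3\log^2n\log(n/d))$ tests for exactly $d$ positives. For inhibitors with $u=1$, Bui et al. (2019b) decode in time polynomial in $d,h,e,\log n$ using $O(((d+h)\log n+e)^2\log n)$ tests. In the classical model, Cheraghchi and Nakos (2020) decode $O(d^2\log n)$ tests in nearly linear time. Recent results such as those of Coja-Oghlan et al. (2026) allow a probability of failure, whereas we require success on every input.

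In this article we treat thresholds, a gap, inhibitors and errors together. Put
$$T=d^{g+2}\log\frac{2n}{d}+h^{u+1}\log\frac{2n}{h}+e\,(d^{g+1}+h^u),$$
where the terms in $h$ are zero if $h=0$. For constant thresholds, Theorem 12 gives a design with $O(T)$ tests and decoding time $O(T\log^c n)$, where $c$ is an absolute constant. The design is obtained by the probabilistic method.

The factor $\min(n^d,n^{h+u-k+1})$ in the decoding time thus becomes polylogarithmic. The exponent of $d$ in the number of tests drops from $u+1$ to $g+2$. For example, if $n\ge(d+h)^2$, $h^{u+1}\le d^{g+2}$ and $e$ is constant, we save a factor of order $d^{\,l}$. For $h=0$, our contribution is the decoder rather than the number of tests. Theorem 14 shows that, for $n\ge(d+h)^2$ and $\max(d,h)$ above a constant, every design needs $\Omega(T/\log(d+h))$ tests.

Section 2 collects the tools. We construct the design in Section 3, decode it in Section 4, and prove the lower bounds in Section 5.

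**Notation:** The sets $D$ of positives and $I$ of inhibitors are disjoint subsets of $\mathcal N$. We have $|\mathcal N|=n\ge2$, $u\le|D|\le d$, $|I|\le h$ and $d+h\le n$. The integers $0\le l<u$ and $k\ge1$ are constants, but the bound $e$ on the number of errors is not. Hidden constants depend only on $u$, and in Section 5 also on $k$. We write $\operatorname{poly}(x)$ for $O(x^c)$ with an absolute exponent $c$. Logarithms are binary. Time is measured on a unit-cost random access machine that can look up tables prepared together with the design.

## 2. PRELIMINARIES

Our algorithm relies on only two rules, which at most $e$ outcomes may violate:

* **(A)** A pool with at least $u$ positives and no inhibitor is positive.
* **(B)** A pool with at most $l$ positives is negative.

It therefore works for every $k$, and also when the effect of the inhibitors is unspecified.

Fix
$$\eta=\frac1{8u},\qquad \varepsilon=\frac1{32u},\qquad \Lambda(K)=K\log\Big(2+\frac nK\Big).$$
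The function $\Lambda$ is increasing, and $\Lambda(2K)\le2\Lambda(K)$. For $K\ge1$ we have $\max(K,\log n)\le\Lambda(K)\le2K\log n$. Since $\sum_{i\le K}\binom ni\le(3n/K)^K$ for $K\le n$, and $2^n\le 2^K$ otherwise,
$$\mathcal N\text{ has at most }4^{\Lambda(K)}\text{ subsets of size at most }K.\tag{1}$$

Suppose that each of $m$ events has probability at most $\gamma\le1$, whatever the outcomes of the preceding events. A union bound gives
$$\Pr[\text{at least }\theta m\text{ of the events occur}]\le2^m\gamma^{\theta m}.\tag{2}$$

**Definition 1.** A *hash family* is a sequence of maps $f_1,\dots,f_m$ from $\mathcal N$ to a set of $B$ *buckets*. A map $f$ *isolates* an item $x$ from a set $Z$ if $f(x)\notin f(Z\setminus\{x\})$. Given sets $S_1,\dots,S_m$ of buckets, called *lists*, an item $x$ is *frequent* if $f_j(x)\in S_j$ for at least $\eta m$ indices $j$.

We use one external result. Its factoring step is deterministic in characteristic two.

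**Lemma 2** (Guruswami and Sudan, 1999). *Let $q$ be a power of $2$ and let $\kappa\ge1$. Given $M$ distinct points of $\mathbb F_q^2$, all polynomials of degree at most $\kappa$ that pass through more than $\sqrt{\kappa M}$ of them can be listed deterministically in time polynomial in $M$ and $\log q$.*

The next construction follows Kautz and Singleton (1964) for small $n$. For large $n$ it uses a Reed–Solomon code with independent random inner codes, an idea of Indyk et al. (2010).

**Lemma 3.** *For each integer $1\le K\le32un$ there is a hash family with $B=O(K)$ and $\Lambda(K)\le m=O(\Lambda(K))$, whose maps can be evaluated in $\operatorname{poly}(\log n)$ time, such that:*

*(a) For every item $x$ and every set $Z$ with $|Z|\le16u^2K$, all but at most $\varepsilon m$ of the maps isolate $x$ from $Z$.*

*(b) For every integer $1\le b\le uK$ and all lists of size at most $b$, there are at most $2b/\eta$ frequent items. They can be found in $K^2\operatorname{poly}(b\log n)$ time.*

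**Proof.** Put $K'=16u^2K$. We first deduce the count in (b) from (a). Suppose that $Z$ consists of $2b/\eta+1\le K'+1$ frequent items. For each $x\in Z$, at least $(\eta-\varepsilon)m\ge\eta m/2$ maps $f_j$ both isolate $x$ from $Z$ and send it into $S_j$. A given map does this for at most $b$ items. Hence $|Z|\eta m/2\le bm$, a contradiction.

**Case 1:** $n\le K^2$. Let $B$ be the least power of $2$ that is at least $K'/\varepsilon$. Identify the items with distinct polynomials of degree at most one over $\mathbb F_B$. For each $\alpha\in\mathbb F_B$, take $\lceil\log(2+n/K)\rceil$ copies of the map $x\mapsto x(\alpha)$. Two items agree at no more than one point, which gives (a).

To find the frequent items, keep a counter for each of the $B^2$ polynomials. Each list entry increments $B$ counters, so $O(B^2+mbB)$ field operations suffice.

**Case 2:** $n>K^2$. Let $C$ be a sufficiently large integer depending on $u$, and let $q$ be the least power of $2$ that is at least $CK\log n$. Put
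$$\kappa=\lceil\log n/\log q\rceil,\qquad R=C\log q,\qquad B=CK.$$
Identify the items with distinct polynomials of degree less than $\kappa$ over $\mathbb F_q$. Since $\kappa\le\log n$, we can fix $A\subseteq\mathbb F_q$ with $|A|=CK\kappa$. For $\alpha\in A$ and $1\le i\le R$, choose independent uniformly random maps $\varphi_{\alpha,i}$ from $\mathbb F_q$ to the buckets, and set
$$f_{\alpha,i}(x)=\varphi_{\alpha,i}(x(\alpha)).$$
Then $C^2K\log n\le m=O(K\log n)$. This is the required size, because $\Lambda(K)\ge\frac12K\log n$ in this case.

Fix $x$ and $Z$. At most $K'\kappa\le\varepsilon|A|/2$ points $\alpha$ satisfy $x(\alpha)=z(\alpha)$ for some $z\in Z\setminus\{x\}$. The maps belonging to the other points fail to isolate $x$ independently, each with probability at most $16u^2/C$. By (2), at least $\varepsilon m/2$ of them fail with probability at most $2^{-m}$. There are at most $n(n+1)^{K'}\le2^{m-2}$ pairs $(x,Z)$. Thus (a) holds with probability at least $3/4$.

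We also need the following property, in which $b'=8b/\eta$.

> $(*)$ For all $\alpha\in A$, all $1\le b\le uK$ and all lists $S_{\alpha,1},\dots,S_{\alpha,R}$ of size at most $b$, the set
> $$Y_\alpha=\{\sigma\in\mathbb F_q:\ \varphi_{\alpha,i}(\sigma)\in S_{\alpha,i}\text{ for at least }\eta R/2\text{ indices }i\}$$
> has fewer than $b'$ elements.

It suffices to consider lists of size exactly $b$. Fix $\alpha$ and $b$, and take a union bound over the lists and over $b'$ field elements. We have $\eta b'R/2=4bR$, $B/b\ge C/u\ge3$ and $q\le2^R$. By (2), the probability of failure is at most
$$q^{b'}\Big(\frac{3B}b\Big)^{bR}2^{b'R}\Big(\frac bB\Big)^{4bR}\le\Big(4\,(u/C)^{\eta/4}\Big)^{b'R}\le2^{-b'R}\le q^{-8}.$$
There are at most $q^2$ pairs $(\alpha,b)$. We may therefore fix maps satisfying both (a) and $(*)$.

Given the lists, compute all the sets $Y_\alpha$ by exhaustive search in $O(mqb)$ time. A frequent item $x$ has $x(\alpha)\in Y_\alpha$ for at least $\eta|A|/2$ points $\alpha$. Partition $A$ into $O(K)$ blocks with sizes between $w$ and $2w$, where $w=5b'\kappa/\eta^2\le|A|$. For some block $A'$, the polynomial $x$ passes through at least $\eta|A'|/2$ of the points $(\alpha,\sigma)$ with $\alpha\in A'$ and $\sigma\in Y_\alpha$. There are at most $b'|A'|$ such points, and $(\eta|A'|/2)^2>\kappa b'|A'|$.

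Hence Lemma 2, applied to each block, gives $K\operatorname{poly}(b\log n)$ candidates that include all frequent items. Checking each candidate against the $m$ lists takes $K^2\operatorname{poly}(b\log n)$ time in total. ∎

Lemma 3(b) is fast only for short lists. To reduce long lists to short ones, we use a standard expansion property.

**Lemma 4.** *Let $K\ge1$, $\Gamma=\lceil\Lambda(K)/\log n\rceil$ and $\lambda=\lceil9\log n\rceil+32u^2$. There are maps $\psi_1,\dots,\psi_\Gamma$ from $\mathcal N$ to a set of $O(K)$ classes with the following property. Whenever $U\subseteq Z$, $|U|\ge\lambda$ and $|Z|\le2K$, there are at most $\varepsilon|U|\Gamma$ pairs $(x,a)$ such that $x\in U$ and $\psi_a$ does not isolate $x$ from $Z$.*

**Proof.** Choose independent uniformly random maps into $CK$ classes, where $C$ is a large constant. Fix $U$ and $Z$. For each $a$, reveal $\psi_a$ first on $Z\setminus U$ and then on $U$, one item at a time. An item of $U$ repeats an earlier value with conditional probability at most $2/C$.

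The number of non-isolated pairs is at most twice the number of these repetitions. By (2), it exceeds $\varepsilon|U|\Gamma$ with probability at most $2^{-|U|\Gamma}\le2^{-9\Lambda(K)}$. By (1), there are at most $2^{8\Lambda(K)}$ pairs $(U,Z)$. ∎

## 3. THE POOLING DESIGN

The design has one part for each of several integers $s$, called *scales*, with $u\le s\le8d$. Each scale is a guess for $|D|$. Doubling scales are used by Cheraghchi (2013). Adding an auxiliary set to a pool in order to reach the threshold goes back to Damaschke (2006), and it also underlies Cheraghchi's product construction.

Fix $s$, and write $K=s+h$ and $\Lambda=\Lambda(K)$. Call $s$ *suitable* if $|D|\le s$ and, in addition, $l=0$ or $|D|\ge s/8$. We use two hash families.

* The *fine family* is given by Lemma 3 with parameter $K$.
* The *coarse family* consists of the maps $x\mapsto(\psi_a(x),\chi_i(x))$ for $a\le\Gamma$ and $i\le R$. Here the $\psi_a$ are given by Lemma 4, and $\chi_1,\dots,\chi_R$ is the family of Lemma 3 with parameter $32u$. The latter has $O(1)$ buckets, and $\log n\le R=O(\log n)$.

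Each of the two families has $O(K)$ buckets and $m$ maps, where $\Lambda\le m=O(\Lambda)$.

Every map $f_j$ of either family defines a *round*, which has auxiliary sets $H_{j,1},\dots,H_{j,\nu}\subseteq\mathcal N$. The pools of round $j$ are
$$H_{j,i}\cup f_j^{-1}(E)\qquad(1\le i\le\nu,\ E\text{ a set of }g+1\text{ buckets}).$$
Each pool is tested $\rho=2\lceil2e/(\varepsilon\Lambda)\rceil+1$ times, and the majority outcome is recorded. We call $E$ an *edge* of round $j$ if at least one of its $\nu$ pools is recorded as positive.

Round $j$ is *reliable* if the following two conditions hold.

* **(R1)** Every edge meets $f_j(D)$.
* **(R2)** If $s$ is suitable, $W$ is a $(g+1)$-subset of $D$, and $f_j$ isolates every item of $W$ from $D\cup I$, then $f_j(W)$ is an edge.

**Lemma 5.** *The auxiliary sets can be chosen, with $\nu=O((K/s)^l)$, so that the following holds. For all $D$ and $I$ with $|D|\le s$, and all outcomes with at most $e$ errors, at most an $\varepsilon$ fraction of the rounds of each family are unreliable. The number of tests at scale $s$ is*
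$$O\big((\Lambda+e)K^u/s^l\big).$$

**Proof.** Consider one family. Call round $j$ *proper* for $(D,I)$ if:

1. no $H_{j,i}$ contains more than $l$ positives; and
2. when $s$ is suitable, for each $(g+1)$-set $W\subseteq D$ some $H_{j,i}$ contains no inhibitor and at least $l$ positives outside $W$.

A proper round whose recorded outcomes obey (A) and (B) is reliable. Indeed, if $E$ misses $f_j(D)$, then each of its pools has at most $l$ positives. For $W$ as in (R2), some pool of $f_j(W)$ has at least $l+g+1=u$ positives and no inhibitor.

At most $2e/\rho\le\varepsilon m/2$ recorded outcomes violate (A) or (B). It therefore suffices to make at most $\varepsilon m/2$ rounds improper for each $(D,I)$.

If $l=0$, take $\nu=1$ and $H_{j,1}=\emptyset$. Otherwise define $\delta$ by $(2\delta)^{\varepsilon/2}=2^{-7}$, and put
$$\beta=2(32u)^l\ln(2^u/\delta),\qquad p=\frac{\delta}{(\beta+1)K},\qquad\nu=\lceil\beta(ps)^{-l}\rceil.$$
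Place each item in each auxiliary set independently with probability $p$. Condition 1 fails with probability at most $\nu(ps)^{l+1}\le(\beta+1)ps\le\delta$.

Suppose that $s$ is suitable. Partition $D$ into $u$ blocks, each of size at least $\lfloor|D|/u\rfloor\ge s/(16u)$. An auxiliary set meets a given block with probability at least $ps/(32u)$. It misses $I$ with probability at least $1-ph\ge1/2$. For $l$ given blocks, the probability that no auxiliary set of the round meets all of them and misses $I$ is thus at most
$$\exp\Big(-\frac{\nu(ps)^l}{2(32u)^l}\Big)\le\frac{\delta}{2^u}.$$
There are at most $2^u$ choices of $l$ blocks, and every $(g+1)$-set misses at least $l$ blocks. Hence condition 2 fails with probability at most $\delta$.

By (2), at least $\varepsilon m/2$ rounds are improper with probability at most $2^{-6m}$. By (1), there are at most $2^{4\Lambda}\le2^{4m}$ pairs $(D,I)$, so a good choice exists. Finally, the number of tests is $O(\Lambda K^{g+1}\nu\rho)$, which is the stated bound. ∎

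## 4. THE DECODING ALGORITHM

Until Theorem 12, we fix a scale $s$ and assume that $|D|\le s$. The edges of all rounds can be tabulated in time linear in the number of tests. We call a further computation *fast* if it takes $K^{g+1}\Lambda\operatorname{poly}(\log n)$ time. Note that $K^{g+1}\Lambda\ge K^2$.

The decoder repeatedly generates candidate items and selects a subset of them. Generation and selection can each lose $g$ positives, so this alone may leave $2g$ false negatives. A final search of bounded depth reduces their number to $g$.

Since $(g+2)\varepsilon<1/2$, Lemmas 3(a) and 5 give the following fact.

> **(F)** If $|W|=g+1$ and $|Z|\le2K$, then more than half of the fine rounds are reliable and isolate every item of $W$ from $Z$.

Adapting a term of Damaschke (2006) and Chang et al. (2013), we call a $(g+1)$-set $W$ *affirmative* if $f_j(W)$ is an edge in at least half of the fine rounds. A set is *safe* if all its $(g+1)$-subsets are affirmative.

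**Lemma 6.** *Every affirmative set contains a positive. Consequently, a safe set $P$ satisfies $|P\setminus D|\le g$ and $|D\cup I\cup P|\le2K$. If $s$ is suitable, then every $(g+1)$-subset of $D$ is affirmative.*

**Proof.** Apply (F) with $Z=D\cup I$. If $W\cap D=\emptyset$, then by (R1) the set $f_j(W)$ is not an edge in any of the rounds obtained. If $W\subseteq D$ and $s$ is suitable, then by (R2) it is an edge in all of them. For a safe $P$ we have $|D\cup I\cup P|\le K+g\le 2K$. ∎

Thus, for suitable $s$, the affirmative sets form a hypergraph in which $D$ is a clique and its complement is independent. Such split hypergraphs can be partitioned by bounded search trees (Timár, 2011). We give a version based on iterative compression (Reed et al., 2004).

**Lemma 7.** *There is a fast procedure* SPLIT *which, given a set $L$ of $O(K)$ items, either fails or returns a safe set $P\subseteq L$. If $s$ is suitable, then it does not fail and $|(D\cap L)\setminus P|\le g$.*

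**Proof.** For $P\subseteq V\subseteq L$, a *conflict* of $(P,V)$ is a $(g+1)$-set that is either a non-affirmative subset of $P$ or an affirmative subset of $V\setminus P$. Start with $P=V=\emptyset$. Insert the items of $L$ into $V$ one at a time, and remove all conflicts after each insertion as follows.

After inserting $v$, explore a search tree with root $P$. If a node $P'$ has no conflict, set $P\leftarrow P'$ and proceed to the next item. Otherwise, if its depth is less than $2g+1$, choose a conflict $W$ and create the children $P'\triangle\{x\}$ for $x\in W$. If every node has a conflict, the procedure fails. A returned set is clearly safe.

The tree has $O(1)$ nodes. There was no conflict before the insertion, so each conflict at $P'$ contains $v$ or an item of $P\triangle P'$. Only $O(K^g)$ sets must therefore be examined, each with $O(\Lambda)$ evaluations of the maps. Summing over $L$ shows that the procedure is fast.

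Let $s$ be suitable. By Lemma 6, each conflict of $(P',V)$ meets $P'\triangle(D\cap V)$. The same lemma shows that a pair $(P,V)$ without conflicts satisfies $|P\setminus D|\le g$ and $|(D\cap V)\setminus P|\le g$. Hence, after an insertion, the root differs from $D\cap V$ in at most $2g+1$ items. Some branch decreases this difference at each step. It reaches a node without conflicts, at the latest when it reaches $D\cap V$. ∎

We now generate candidates. Given a safe set $P$ and a round $j$ of either family, greedily choose a maximal collection of pairwise disjoint edges that miss $f_j(P)$. Let $S_j(P)$ be their union. Computing all these lists is fast.

**Lemma 8.** *Let $P$ be safe and let round $j$ be reliable.*

*(a) We have $|S_j(P)|\le u|D\setminus P|$. If $S_j(P)$ is nonempty, then it meets $f_j(D\setminus P)$.*

*(b) If $s$ is suitable, then at most $g$ items $x\in D\setminus P$ are isolated from $D\cup I\cup P$ by $f_j$ and have $f_j(x)\notin S_j(P)$.*

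**Proof.** By (R1), every chosen edge meets $f_j(D\setminus P)$. These edges are disjoint and have $g+1\le u$ elements each, which proves (a). If a set $W$ of $g+1$ items violated (b), then by (R2) the set $f_j(W)$ would be an edge missing both $f_j(P)$ and $S_j(P)$. This contradicts maximality. ∎

The procedure COARSE$(P)$ reads a codeword from each class, in the spirit of bit-mixing coding (Bondorf et al., 2021). We use it to halve the number of missing positives repeatedly, as is customary in sparse recovery (Porat and Strauss, 2012).

For each $a\le\Gamma$ and each class $y$, the procedure forms the $R$ lists
$$\{\sigma:(y,\sigma)\in S_{a,i}(P)\}\qquad(1\le i\le R),$$
and it empties those with more than $u/\varepsilon=32u^2$ elements. It then applies Lemma 3(b) to $\chi_1,\dots,\chi_R$ to find the frequent items. Let $L_a$ be the set of items found for $a$, over all classes. The procedure returns the items that belong to at least half of the sets $L_a$.

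**Lemma 9.** *For a safe set $P$,* COARSE$(P)$ *is fast and returns $O(K)$ items. If $s$ is suitable and $|D\setminus P|\ge\lambda$, then it returns at least half of $D\setminus P$.*

**Proof.** There are $O(\Gamma K)=O(K^2)$ applications of Lemma 3(b). Each takes $\operatorname{poly}(\log n)$ time and yields $O(1)$ items. So $|L_a|=O(K)$, and at most $2\max_a|L_a|$ items are returned.

For the last assertion, put $U=D\setminus P$. Call a triple $(x,a,i)$ with $x\in U$ *bad* if, after the emptying step, $\chi_i(x)$ is not in the $i$th list formed for $a$ and the class $\psi_a(x)$.

At most an $\varepsilon$ fraction of all triples belong to unreliable rounds. By Lemma 4, at most an $\varepsilon$ fraction are such that $\psi_a$ does not isolate $x$ from $D\cup I\cup P$.

Now fix a reliable round $(a,i)$, and consider the items of $U$ that $\psi_a$ isolates. They lie in distinct classes, and the map of the round also isolates them. By Lemma 8(b), at most $g\le\varepsilon|U|$ of them have their bucket outside $S_{a,i}(P)$. By Lemma 8(a), at most $\varepsilon|U|$ classes have their list emptied.

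In total, at most a fraction $4\varepsilon\le1/8$ of the triples are bad. If $x\notin L_a$, then more than half of the triples $(x,a,\cdot)$ are bad. So if $x$ is not returned, more than a quarter of the triples $(x,\cdot,\cdot)$ are bad. This happens for at most half of $U$. ∎

The procedure FINE$(P,r)$ computes the lists $S_j(P)$ of the fine rounds and empties those with more than $u\min(r,s)$ elements. It returns the frequent items, found by Lemma 3(b).

**Lemma 10.** *For a safe set $P$ and an integer $1\le r=O(\log n)$,* FINE$(P,r)$ *is fast and returns $O(\min(r,s))$ items. Suppose that $s$ is suitable and $|D\setminus P|\le r$. Then:*

*(a) All but at most $g$ items of $D\setminus P$ are returned.*

*(b) If $r\le2u$ and $S_j(P)\ne\emptyset$ in at least half of the fine rounds, then some item of $D\setminus P$ is returned.*

**Proof.** The first assertion follows from Lemma 3(b). Under the further assumptions, Lemma 8(a) shows that no list of a reliable round is emptied.

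Let $W$ be a $(g+1)$-subset of $D\setminus P$. By (F) and Lemma 8(b), $f_j(W)$ meets $S_j(P)$ in more than $m/2$ reliable rounds. Some item of $W$ is therefore sent into at least $m/(2u)\ge\eta m$ lists. This proves (a).

In (b), at least $(1/2-\varepsilon)m\ge m/4$ reliable rounds have a nonempty list. Each such list meets $f_j(D\setminus P)$ by Lemma 8(a). Some item of $D\setminus P$ is thus sent into at least $m/(8u)=\eta m$ lists. ∎

Algorithm 1 combines these procedures. The stopping condition in Line 8 plays the role of the counter $\tau_1$ of Chang et al. (2013).

```
Algorithm 1: DECODE(s)        (fails as soon as a call to SPLIT fails)
 1: P ← ∅
 2: repeat ⌈log s⌉ times:  P ← SPLIT(P ∪ COARSE(P))
 3: P ← SPLIT(P ∪ FINE(P, λ + 2g + 1))
 4: REPAIR(P, 3g)
 5: fail

 6: procedure REPAIR(P, r)
 7:    if P has a non-affirmative (g+1)-subset W then X ← W
 8:    else if S_j(P) ≠ ∅ in fewer than half of the fine rounds then
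 9:         stop DECODE with output P
10:    else X ← FINE(P, 2u)
11:    if r > 0 then for each x ∈ X do REPAIR(P △ {x}, r − 1)
```

**Lemma 11.** *Let $|D|\le s$. Then Algorithm 1 is fast, and it either fails or outputs a safe set. If $s$ is suitable, then it outputs a $g$-approximate set.*

**Proof.** COARSE and FINE are called only on safe sets, and SPLIT only on sets of size $O(K)$. In REPAIR we have $|X|=O(1)$, so there are $O(1)$ calls, each on a set of at most $s+4g$ items. The time bound follows from Lemmas 7, 9 and 10. Line 7 ensures that any output is safe.

Let $s$ be suitable. We first show that any output $P$ is $g$-approximate. Lemma 6 gives $|P\setminus D|\le g$. If $D\setminus P$ contained $g+1$ items, then by (F) and Lemma 8(b) more than half of the fine lists would be nonempty. This contradicts Line 8.

It remains to show that there is an output. No call to SPLIT fails. Let $r_i$ be the value of $|D\setminus P|$ after $i$ repetitions of Line 2, so that $r_0\le s$. By Lemmas 7 and 9, we have $r_{i+1}\le r_i/2+g$ if $r_i\ge\lambda$, and $r_{i+1}\le\lambda+g$ otherwise. By induction,
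$$r_i\le s/2^i+\lambda+2g.$$
So Line 3 starts with $|D\setminus P|\le\lambda+2g+1$. By Lemmas 10(a) and 7, it ends with $|D\setminus P|\le2g$ and $|P\setminus D|\le g$.

Consider a call of REPAIR with $|D\setminus P|\le2g$ that does not reach Line 9. Its set $X$ meets $P\triangle D$. This follows from Lemma 6 if $X$ comes from Line 7, and from Lemma 10(b) if it comes from Line 10. Switching an item of $X\cap(P\triangle D)$ decreases $|P\triangle D|$ by one and preserves $|D\setminus P|\le2g$. Initially $|P\triangle D|\le3g$. Hence this branch reaches Line 9 within depth $3g$, unless another branch has already done so. ∎

Finally we choose the scales. If $l=0$, the only scale is $s=d$, and we run DECODE$(d)$. If $l\ge1$, the scales are $8u,16u,32u,\dots,s^*$, where $s^*$ is the first of these numbers that is at least $d$. Then $s^*\le8d$. The tests of all scales are performed in a single stage and decoded by Algorithm 2.

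```
Algorithm 2: SEARCH-SCALES
1: s ← s*
2: while s > 8u do
3:    if DECODE(s) outputs a set P with |P| ≥ s/4 then return P
4:    s ← s/2
5: end while
6: return DECODE(8u)
```

**Theorem 12.** *Let $l<u$ be constants. For threshold group testing on the $k$-inhibitor model with $u\le|D|\le d$, $|I|\le h$ and at most $e$ errors, there is a nonadaptive algorithm that always identifies a $g$-approximate set with $O(T)$ tests, where*
$$T=d^{g+2}\log\frac{2n}d+h^{u+1}\log\frac{2n}h+e\,(d^{g+1}+h^u).$$
*Its decoder is deterministic and, given the tables of the design, takes $O(T\log^cn)$ time for an absolute constant $c$. The same holds in every model that obeys rules* (A) *and* (B) *apart from at most $e$ outcomes.*

**Proof.** If $l=0$, then the scale $d$ is suitable and Lemma 11 applies.

Let $l\ge1$. We show that Algorithm 2 maintains $|D|\le s$, which is true at the start. Inside the loop we have $g<s/16$. If $|D|>s/2$, then $s$ is suitable, and the output has at least $|D|-g>s/4$ items. So Line 4 is reached only when $|D|\le s/2$.

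If Line 3 returns $P$, then $P$ is safe and $|D|\ge s/4-g\ge s/8$. Thus $s$ is suitable and $P$ is $g$-approximate. If Line 6 is reached, then $u\le|D|\le8u$, so the scale $8u$ is suitable.

We count the tests by Lemma 5. A scale $s\ge h$ uses $O((\Lambda(s)+e)s^{g+1})$ tests, and these bounds sum to $O((\Lambda(d)+e)d^{g+1})$. A scale $s<h$ uses $O((\Lambda(h)+e)h^us^{-l})$ tests. These bounds sum to $O((\Lambda(h)+e)h^u)$, because either $l\ge1$ or there is only one scale. The total is $O(T)$.

Since $K^{g+1}\Lambda\le(\Lambda+e)K^u/s^l$, the same summation and Lemma 11 give the decoding time. ∎

## 5. LOWER BOUNDS

The next lemma adapts the arguments of Ruszinkó (1994) and Füredi (1996) for cover-free families to multiple coverings.

**Lemma 13.** *Fix integers $w,\mu\ge1$, and let the integer $a$ be sufficiently large in terms of them. Let $V$ be a set of at least $a^2$ items. Suppose that a design with $t$ pools has the following property: for all disjoint $W,Z\subseteq V$ with $|W|=w$ and $|Z|\le a$, more than $e$ pools contain $W$ and fewer than $\mu$ items of $Z$. Then, with a constant depending on $w$ and $\mu$,*
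$$t=\Omega\Big(a^{w+1}\frac{\log|V|}{\log a}+e\,a^w\Big).$$

**Proof.** For $W\subseteq A\subseteq V$, let $\mathcal R_A(W)$ be the set of pools that contain $W$ and fewer than $\mu$ items of $A\setminus W$. If $|W|\le w$, such a pool contains fewer than $w+\mu$ items of $A$. Hence, for each $i\le w$,
$$\sum_{W\subseteq A,\ |W|=i}|\mathcal R_A(W)|\le2^{w+\mu}\,t.\tag{3}$$
Taking $|A|=a$ and $i=w$ gives $t=\Omega((e+1)a^w)$.

Now take $|A|=b=\lfloor a/(\mu+2)\rfloor$ and $i=w-1$. By (3), some $(w-1)$-set $W_0\subseteq A$ satisfies
$$t':=|\mathcal R_A(W_0)|=O(t/a^{w-1}).$$

Build a set $Z_0$, initially empty. Call a pool of $\mathcal R_A(W_0)$ *live* while it contains fewer than $\mu$ items of $Z_0$. As long as some item of $V\setminus(A\cup Z_0)$ lies in more than $\mu t'/b$ live pools, add it to $Z_0$. Each pool is counted in at most $\mu$ additions, so the process ends with $|Z_0|\le b$.

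Let $V'=V\setminus(A\cup Z_0)$. For each $x\in V'$, partition the live pools containing $x$ into at most $b$ nonempty parts of size at most $r=\lceil\mu t'/b^2\rceil$. Call a part *rare* if at most $\mu$ items of $V'$ lie in all its pools.

Every $x\in V'$ has a rare part. Otherwise, for each of its parts choose $\mu$ items of $V'\setminus\{x\}$ lying in all pools of that part. Let $Z$ consist of these items, $Z_0$, and $A\setminus W_0$. Then $|Z|\le(\mu+2)b\le a$, and every pool containing $W_0\cup\{x\}$ contains at least $\mu$ items of $Z$. This contradicts the hypothesis.

A given set of pools is a rare part of at most $\mu$ items. If $\mu t'\le b^2$, then all parts are singletons and $|V'|\le\mu t'\le b^2$. This is impossible because $|V'|\ge a^2-2b$. Hence $\mu t'>b^2$, and so $r\le2\mu t'/b^2\le t'$. Counting the possible rare parts gives
$$|V|/2\le|V'|\le\mu(3t'/r)^r\le\mu(3b^2)^r.$$
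Thus $r=\Omega(\log|V|/\log a)$ and $t'=\Omega(a^2\log|V|/\log a)$. The bound on $t$ follows. ∎

Part (a) of the next theorem has the same order as the lower bound of Cheraghchi (2013) for threshold designs. We include a proof for the task of producing a $g$-approximate set. Part (b) shows that the exponent of $h$, unlike that of $d$, cannot be reduced from $u+1$.

**Theorem 14.** *There is a constant $a_0$, depending on $u$ and $k$, such that the following holds for $n\ge(d+h)^2$. Suppose that a nonadaptive algorithm with $t$ tests always identifies a $g$-approximate set in the $k$-inhibitor model with at most $e$ errors.*

*(a) If $d\ge a_0$, then $t=\Omega(d^{g+2}\log n/\log d+e\,d^{g+1})$.*

*(b) If $h\ge a_0$, then $t=\Omega(h^{u+1}\log n/\log h+e\,h^u)$.*

*In particular, if $\max(d,h)\ge a_0$, then $t=\Omega(T/\log(d+h))$. If moreover $e\ge(d+h)\log n$, then $t=\Omega(T)$.*

**Proof.** Fix disjoint sets $V_1,\dots,V_{g+2}$ of $\lfloor n/(g+2)\rfloor$ items each.

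(a) Take $a=\lfloor d/(g+2)\rfloor$, $w=g+1$ and $\mu=l+1$. Then $|V_i|\ge a^2$, so it suffices to show that some $V_i$ has the property in Lemma 13. Suppose not, and let $(W_i,Z_i)$ violate it in $V_i$ for $1\le i\le g+1$. Let $S$ consist of $Z_1\cup\dots\cup Z_{g+1}$ and $u$ items of $V_{g+2}$. For large $a_0$ we have $u\le|S|\le d-g-1$.

Declare a pool positive exactly when it contains more than $l$ items of $S$. With $I=\emptyset$, these outcomes are possible without errors for $D=S$. They are also possible for $D=S\cup W_i$. Indeed, an outcome is then erroneous only if its pool contains $W_i$ and at most $l$ items of $S$, and there are at most $e$ such pools.

The output $P$ must therefore meet each of $W_1,\dots,W_{g+1}$. But then $|P\setminus S|\ge g+1$, so $P$ is wrong for $D=S$.

(b) Take $a=\lfloor h/(g+2)\rfloor$, $w=u$ and $\mu=k$. Suppose that $(W_i,Z_i)$ violates the property in $V_i$ for every $i\le g+2$. For $D=W_i$ and $I=Z_i$, at most $e$ pools are required to be positive. So in each of these $g+2$ cases all outcomes may be negative.

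The output $P$ for these outcomes must contain at least $u-g\ge1$ items of each $W_i$. Hence $|P\setminus W_1|\ge g+1$, a contradiction. Lemma 13 now gives (b).

If only one of $d$ and $h$ is at least $a_0$, then the other contributes $O(\log n+e)$ to $T$, which is absorbed by the remaining terms. If $e\ge(d+h)\log n$, then $T=O(e(d^{g+1}+h^u))$. The last two assertions follow. ∎

## 6. CONCLUSION

For constant thresholds, Theorem 12 improves Theorem 9 of Chang et al. (2013) in two ways. It lowers the exponent of $d$ in the number of tests from $u+1$ to $g+2$, and it decodes within a polylogarithmic factor of the new test bound. Theorem 14 shows that the exponents of $d$ and $h$ are best possible for $n\ge(d+h)^2$.

Two questions remain. When there are few errors, our bounds differ by a factor of up to $O(\log(d+h))$. For $u=1$ and $h=0$, this is the familiar gap in classical nonadaptive group testing. Also, the design is obtained by random choices, and we have no explicit construction with the same parameters.
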